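\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\ba}{\mathbf{a}}\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}\newcommand{\bd}{\mathbf{d}}
\newcommand{\bh}{\mathbf{h}}\newcommand{\bp}{\mathbf{p}}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}\newcommand{\bI}{\mathbf{I}}
\newcommand{\bL}{\mathbf{L}}\newcommand{\bM}{\mathbf{M}}
\newcommand{\bS}{\mathbf{S}}\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\begin{frontmatter}

\title{Algebraic Linearizations by Bordering}
\author{Claude}
\date{Autonomous unpublished manuscript}

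\begin{abstract}
We give a short proof of the theorem of Chan, Corless, Gonzalez-Vega, Sendra
and Sendra that linearizes $z\ba(z)\bd_0\bb(z)+\bc_0$. As in their work, $\ba$
and $\bb$ are regular matrix polynomials, each supplied with a pencil that has
the same determinant and gives a resolvent form for its inverse. One
$2\times2$ block identity and one interchange of block columns yield both the
determinant and the resolvent form of the new pencil. Together with the Smith
form, the same identity gives unimodular equivalence.
\end{abstract}

\end{frontmatter}

\section{Introduction}

A square matrix polynomial $\bp(z)\in\mathbb{C}[z]^{r\times r}$ is
\textsl{regular} if $\det\bp(z)\not\equiv0$, and its \textsl{polynomial
eigenvalues} are then the zeros of that determinant. The usual way to compute
them is to replace $\bp$ by a pencil $\bL(z)=z\bD-\bA$, of some order $N\geq r$,
and to pass the pencil to a generalized eigenvalue solver. Three things might
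be asked of such a pencil. The first is that $\det\bL=\det\bp$. The second is a
\textsl{resolvent form} $\bX\bL^{-1}\bY=\bp^{-1}$, with constant
$\bX\in\mathbb{C}^{r\times N}$ and $\bY\in\mathbb{C}^{N\times r}$. The third is
that $\bL$ be \textsl{equivalent} to $\diag(\bp,\bI_{N-r})$, meaning that one is
obtained from the other by multiplying on the left and right by
\textsl{unimodular} matrix polynomials (those with nonzero constant
determinant).

Chan, Corless, Gonzalez-Vega, Sendra and Sendra \cite[Theorem 5]{CCGSS} start
from regular $\ba$ and $\bb$ whose pencils have the first two properties. They
assemble a pencil for $\bh=z\ba\bd_0\bb+\bc_0$ that has the first property
and, when $\bh$ is regular, the second, so that the construction can be
repeated. Their proof takes two Schur complements in succession, which splits
the new pencil into three $3\times3$ block factors with rational entries. To
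reach the resolvent form they invert each factor and multiply the inverses
together.

The proof given here neither factors nor inverts the new pencil. We border each
pencil with its $\bX$ and $\bY$. The hypotheses force the bordered matrices for
$\ba$ and $\bb$ to have determinant~$1$, and after an interchange of columns
these are the diagonal blocks of a block triangular form of the bordered matrix
for $\bh$. What is left is one matrix product. The argument uses no result from
\cite{CCGSS}, and it also gives the third property, which is not proved there.

The ingredients are old. The standard reference for linearizations and triples
is \cite{GLR}. Bordering is surveyed, under the name of Grushin problems, in
\cite{SZ}. The bordered matrices are system matrices in the sense of Rosenbrock
\cite{Rosenbrock}, whose theory is applied to linearizations in \cite{DMQV}.
Resolvent forms for many polynomial bases are listed in \cite{CCR}. The arXiv
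version of that paper restates the theorem for $\bd_0=\bI$ and refers to
\cite{CCGSS} for the proof. We recall that the journal version also treats
unimodular equivalence, but have not been able to check its text, and we claim
no priority for that conclusion. The contribution of this paper is the proof.

\section{The Basic Idea}\label{sec:idea}

The construction grew out of Piers Lawrence's matrices $\bM_n$ for the
Mandelbrot polynomials $p_2=z+1$, $p_{n+1}=zp_n^2+1$; see \cite{CL,CC}. Take
$\bM_3$, and apply $z\bI-\bM_3$ to the vector found by setting the last entry to
$1$ and solving the last two rows from the bottom up:
\begin{equation}\label{eq:M3}
\begin{bmatrix} z+1&0&1\\ 1&z&0\\ 0&1&z+1\end{bmatrix}
\begin{bmatrix} z(z+1)\\ -(z+1)\\ 1\end{bmatrix}
=\begin{bmatrix} p_3\\ 0\\ 0\end{bmatrix}.
\end{equation}
The resolvent form can be read off: the bottom left entry of
$(z\bI-\bM_3)^{-1}$ is $1/p_3$. So can the determinant. Cramer's rule for the
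last unknown says that $\det(z\bI-\bM_3)$ equals $p_3$ times the cofactor of the
top right entry, and that cofactor is~$1$.

This is Hyman's method for Hessenberg determinants \cite[Chapter 7]{Wilkinson}.
For Mandelbrot matrices, the vector in \eqref{eq:M3} is given recursively, up
to sign conventions, by Calkin, Chan, Corless, Jeffrey and Lawrence
\cite[Theorem 1]{CCCJL}, who use it to describe eigenvectors. Equation
\eqref{eq:UH} below is the block version of their recurrence.

A general pencil need not be Hessenberg, so something must replace the
cofactor. In the example, with $\bL=z\bI-\bM_3$, $\bX=[\,0\ 0\ 1\,]$ and
$\bY=[\,1\ 0\ 0\,]^{\mathrm T}$, the cofactor is the determinant of the
\textsl{bordered matrix}
\begin{equation}\label{eq:S}
\bS=\begin{bmatrix}\bL&-\bY\\ \bX&0\end{bmatrix},
\end{equation}
and this makes sense for any $\bL$, $\bX$ and $\bY$.

\section{The Main Theorems}

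We compute with matrices over the field $\mathbb{C}(z)$ and usually omit the
argument~$z$. A subscript on $\bS$ indicates which $\bL$, $\bX$, $\bY$ are used
in \eqref{eq:S}.

The only outside result needed in the proofs is the Smith form
\cite[Chapter S1]{GLR}: a square matrix polynomial is equivalent to exactly one
matrix $\diag(i_1,\dots,i_k,0,\dots,0)$ in which the $i_j$ are monic
polynomials, each dividing the next. It is used only for the statements about
equivalence.

Theorem~\ref{thm:border} is the block form of the argument in
Section~\ref{sec:idea}.

\begin{theorem}\label{thm:border}
Let $\bL\in\mathbb{C}[z]^{N\times N}$, $\bp\in\mathbb{C}[z]^{r\times r}$,
$\bX\in\mathbb{C}^{r\times N}$ and $\bY\in\mathbb{C}^{N\times r}$. Suppose that
some $\bU\in\mathbb{C}(z)^{N\times r}$ satisfies
\begin{equation}\label{eq:U}
\bL\bU=\bY\bp,\qquad \bX\bU=\bI_r .
\end{equation}
Then
\begin{enumerate}
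\item[(i)] $\det\bL=\det\bS\,\det\bp$;
\item[(ii)] if $\bL$ is regular, then $\bX\bL^{-1}\bY=\bp^{-1}$;
\item[(iii)] if $\det\bS=1$, then $\bU$ is polynomial and $\bL$ is equivalent to
$\diag(\bp,\bI_{N-r})$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:U},
\begin{equation}\label{eq:key}
\begin{bmatrix}\bL&-\bY\\ \bX&0\end{bmatrix}
\begin{bmatrix}\bI_N&\bU\\ 0&\bp\end{bmatrix}
=\begin{bmatrix}\bL&0\\ \bX&\bI_r\end{bmatrix}.
\end{equation}
Taking determinants gives (i). For (ii),
$\bX\bL^{-1}\bY\bp=\bX\bU=\bI_r$.

If $\det\bS=1$, then $\bS^{-1}$ is polynomial, so \eqref{eq:key} shows that
$\bU$ is too. One block column operation on each triangular matrix in
\eqref{eq:key} clears $\bU$ and $\bX$. Hence $\diag(\bI_N,\bp)$ is equivalent to
$\diag(\bL,\bI_r)$. Here $N\geq r$, because $\bX\bU=\bI_r$. Adjoining a block
$\bI_r$ to a matrix just puts $r$ ones at the front of its Smith form, so
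$\diag(\bp,\bI_{N-r})$ and $\bL$ have the same Smith form.
\end{proof}

\begin{remark}
Equation \eqref{eq:U} is a variant of the ansatz of Mackey, Mackey, Mehl and
Mehrmann \cite{MMMM}. The proof of (iii) is the passage from matricial coupling
to equivalence after extension, due to Bart, Gohberg and Kaashoek \cite{BGK},
carried out over $\mathbb{C}[z]$. A close relative is
\cite[Proposition 3.1]{DMQV}, which uses a unimodular submatrix of the pencil.
Here the unimodular matrix contains the pencil instead, so no submatrix has to
be found.
\end{remark}

Theorem~\ref{thm:main} is the main result. Parts (a) and (b) are
\cite[Theorem 5]{CCGSS}.

\begin{theorem}\label{thm:main}
Let $\ba,\bb\in\mathbb{C}[z]^{r\times r}$ be regular. Suppose that the pencils
$\bL_A=z\bD_A-\bA$ and $\bL_B=z\bD_B-\bB$, of orders $N_A$ and $N_B$, and the
constant matrices $\bX_A,\bY_A,\bX_B,\bY_B$ satisfy
\begin{equation}\label{eq:hyp}
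\begin{aligned}
\det\bL_A&=\det\ba, &\qquad \bX_A\bL_A^{-1}\bY_A&=\ba^{-1},\\
\det\bL_B&=\det\bb, &\qquad \bX_B\bL_B^{-1}\bY_B&=\bb^{-1}.
\end{aligned}
\end{equation}
For any $\bc_0,\bd_0\in\mathbb{C}^{r\times r}$ put $\bh=z\ba\bd_0\bb+\bc_0$ and
\begin{gather*}
\bH=\begin{bmatrix}\bA&0&-\bY_A\bc_0\bX_B\\ -\bX_A&0&0\\ 0&-\bY_B&\bB\end{bmatrix},
\qquad
\bD_H=\begin{bmatrix}\bD_A&&\\ &\bd_0&\\ &&\bD_B\end{bmatrix},\\
\bX_H=\begin{bmatrix}0&0&\bX_B\end{bmatrix},\qquad
\bY_H=\begin{bmatrix}\bY_A\\ 0\\ 0\end{bmatrix}.
\end{gather*}
Then the pencil $\bL_H=z\bD_H-\bH$ has the following properties:
\begin{enumerate}
\item[(a)] $\det\bL_H=\det\bh$;
\item[(b)] $\bX_H\bL_H^{-1}(z)\bY_H=\bh^{-1}(z)$ wherever $\det\bh(z)\neq0$;
\item[(c)] $\bL_H$ is equivalent to $\diag(\bh,\bI_{N_A+N_B})$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\bU_A=\bL_A^{-1}\bY_A\ba$ and $\bU_B=\bL_B^{-1}\bY_B\bb$. By
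\eqref{eq:hyp} these satisfy \eqref{eq:U} for $\ba$ and for $\bb$, and then
Theorem~\ref{thm:border}(i) gives $\det\bS_A=\det\bS_B=1$. Now put
\begin{equation}\label{eq:UH}
\bU_H=\begin{bmatrix}z\bU_A\bd_0\bb\\ -\bb\\ \bU_B\end{bmatrix}.
\end{equation}
Then $\bX_H\bU_H=\bX_B\bU_B=\bI_r$, and
\[
\bL_H\bU_H=
\begin{bmatrix}\bL_A&0&\bY_A\bc_0\bX_B\\ \bX_A&z\bd_0&0\\ 0&\bY_B&\bL_B\end{bmatrix}
\bU_H
=\begin{bmatrix}z\bY_A\ba\bd_0\bb+\bY_A\bc_0\\ z\bd_0\bb-z\bd_0\bb\\
-\bY_B\bb+\bY_B\bb\end{bmatrix}
=\bY_H\bh .
\]
So \eqref{eq:U} holds for $\bh$. In $\bS_H$, interchange the second and fourth
block columns and then negate the fourth. Both columns have width $r$, so each
step multiplies the determinant by $(-1)^r$. Therefore
\[
\det\bS_H=\det\left[\begin{array}{cc|cc}
\bL_A&-\bY_A&\bY_A\bc_0\bX_B&0\\
\bX_A&0&0&-z\bd_0\\ \hline
0&0&\bL_B&-\bY_B\\
0&0&\bX_B&0
\end{array}\right]
=\det\bS_A\det\bS_B=1 .
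\]
Parts (a), (b) and (c) now follow from parts (i), (ii) and (iii) of
Theorem~\ref{thm:border}.
\end{proof}

\begin{remark}
The hypotheses \eqref{eq:hyp} are those set out in Theorems 1 and 2 of
\cite{CCGSS} and used in the proof of Theorem 5 there, except that the orders
$N_A$ and $N_B$ are unrestricted. Any of $\bD_A$, $\bD_B$, $\bc_0$, $\bd_0$ may
be singular. For a resolvent form written as $\bX_A\bL_A^{-1}\bD_A\bY_A$, as in
Theorem 4 of that paper, use $\bD_A\bY_A$ in place of $\bY_A$.
\end{remark}

The proof in \cite{CCGSS} also produces the whole of $\bL_H^{-1}$. We did not
need it, but it is quickly recovered. Because $\det\bS_A=1$, the inverse of
$\bS_A$ is polynomial, and \eqref{eq:U} identifies its last block column. We may
therefore define matrix polynomials $\bG_A$ and $\bW_A$ by
\begin{equation}\label{eq:GW}
\bS_A^{-1}=\begin{bmatrix}\bG_A&\bU_A\\ -\bW_A&\ba\end{bmatrix},
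\qquad\text{so that}\qquad
\bL_A\bG_A+\bY_A\bW_A=\bI,\quad \bX_A\bG_A=0 .
\end{equation}
Solving these equations gives $\bW_A=\ba\bX_A\bL_A^{-1}$ and
$\bG_A=\bL_A^{-1}(\bI-\bY_A\bW_A)$. Define $\bG_B$ and $\bW_B$ in the same way.

\begin{theorem}\label{thm:inverse}
Under the hypotheses of Theorem~\ref{thm:main}, put
\[
\bG_H=\begin{bmatrix}\bG_A&\bU_A&-z\bU_A\bd_0\bW_B\\ 0&0&\bW_B\\ 0&0&\bG_B\end{bmatrix},
\qquad
\bW_H=\begin{bmatrix}\bW_A&-\ba&z\ba\bd_0\bW_B\end{bmatrix}.
\]
Then $\bG_H$ and $\bW_H$ satisfy \eqref{eq:GW} for $\bh$, and wherever
$\det\bh(z)\neq0$,
\begin{equation}\label{eq:inv}
\bL_H^{-1}=\bG_H+\bU_H\bh^{-1}\bW_H .
\end{equation}
\end{theorem}

\begin{proof}
We have $\bX_H\bG_H=0$ because $\bX_B\bG_B=0$. By \eqref{eq:U} and
\eqref{eq:GW},
\[
\bL_H\bG_H=
\begin{bmatrix}\bI-\bY_A\bW_A&\bY_A\ba&-z\bY_A\ba\bd_0\bW_B\\ 0&\bI&0\\ 0&0&\bI\end{bmatrix}
=\bI-\bY_H\bW_H .
\]
Adding $\bL_H\bU_H\bh^{-1}\bW_H=\bY_H\bW_H$ gives \eqref{eq:inv}.
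\end{proof}

Since $\bG_H$, $\bU_H$ and $\bW_H$ are polynomial, \eqref{eq:inv} can be
evaluated directly even at eigenvalues of $\ba$ or $\bb$, provided $\bh(z)$ is
invertible there.

\section{Implications}

The matrix $\bU_H$ carries eigenvectors of $\bh$ to eigenvectors of the pencil;
compare \cite[Proposition 3.4]{DMQV}.

\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:main}, for each $\lambda\in\mathbb{C}$
the map $v\mapsto\bU_H(\lambda)v$ is a bijection from $\ker\bh(\lambda)$ to
$\ker\bL_H(\lambda)$, with inverse $x\mapsto\bX_Hx$.
\end{corollary}

\begin{proof}
Evaluate all matrices at $\lambda$. If $\bh v=0$, then \eqref{eq:U} gives
$\bL_H\bU_Hv=0$ and $\bX_H\bU_Hv=v$. Conversely, let $\bL_Hx=0$ and put
$v=\bX_Hx$. The invertible matrix $\bS_H$ sends both $(x,0)$ and
$(\bU_Hv,\bh v)$ to $(0,v)$. Hence $x=\bU_Hv$ and $\bh v=0$.
\end{proof}

We return to the Mandelbrot matrices. Here $\bM_2=[-1]$ with $\bX=\bY=1$, and
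$\bM_{n+1}$ is the matrix $\bH$ obtained from $\bA=\bB=\bM_n$,
$\bD_A=\bD_B=\bI$ and $\bc_0=\bd_0=1$. Theorem~\ref{thm:inverse} gives a short
proof of the property called \textsl{rhapsody} in \cite[Theorem 6]{CCGSS}.

\begin{corollary}
For $n\geq2$, every entry of $\bM_n^{-1}$ is $-1$, $0$ or $1$.
\end{corollary}

\begin{proof}
Let $\bG_n$, $\bU_n$, $\bW_n$ denote the values at $z=0$ of the blocks in
\eqref{eq:GW} for $z\bI-\bM_n$. Since $p_n(0)=1$, we have
$-\bM_n^{-1}=\bG_n+\bU_n\bW_n$, where $\bG_2=0$, $\bU_2=\bW_2=1$ and
\[
\bG_{n+1}=\begin{bmatrix}\bG_n&\bU_n&0\\ 0&0&\bW_n\\ 0&0&\bG_n\end{bmatrix},\quad
\bU_{n+1}=\begin{bmatrix}0\\ -1\\ \bU_n\end{bmatrix},\quad
\bW_{n+1}=\begin{bmatrix}\bW_n&-1&0\end{bmatrix}.
\]
By induction all these entries lie in $\{-1,0,1\}$, and $\bG_n$ is strictly
upper triangular. The entries of $\bU_n$ before the middle one vanish, as do
those of $\bW_n$ after the middle one, so $\bU_n\bW_n$ is lower triangular. The
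two summands therefore have no nonzero position in common.
\end{proof}

\section{Concluding Remarks}

Regularity of $\ba$ and $\bb$ was used in the proof of Theorem~\ref{thm:main}
only to obtain solutions of \eqref{eq:U} and to show that
$\det\bS_A=\det\bS_B=1$. The proof establishes these same two facts for $\bh$.
In a recursive construction, conclusions (a)--(c) therefore hold at every
stage, even if some intermediate polynomial has identically zero determinant.

Like \cite[Theorem 5]{CCGSS}, Theorem~\ref{thm:main} makes no assertion about
the structure at infinity, and under its hypotheses the linearization need not
be strong. For example, let $r=2$, $\bd_0=\diag(1,0)$, $\bc_0=\bI$ and
$\ba=\bb=z\bd_0+\bI$, with each of $\ba$ and $\bb$ serving as its own pencil and
$\bX=\bY=\bI$. Then $\bD_H$ has nullity $3$, whereas an eigenvalue at infinity
of a $2\times2$ matrix polynomial has geometric multiplicity at most $2$.
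Numerical stability, the main question left open in \cite{CCGSS}, is not
addressed here.

\begin{thebibliography}{99}

\bibitem{CCGSS}
E.~Y.~S. Chan, R.~M. Corless, L.~Gonzalez-Vega, J.~R. Sendra, J.~Sendra,
Algebraic linearizations of matrix polynomials, Linear Algebra Appl. 563 (2019)
373--399. Theorem numbers refer to arXiv:1805.11580.

\bibitem{GLR}
I.~Gohberg, P.~Lancaster, L.~Rodman, Matrix Polynomials, SIAM, 2009.

\bibitem{SZ}
J.~Sj\"ostrand, M.~Zworski, Elementary linear algebra for advanced spectral
problems, Ann. Inst. Fourier 57 (2007) 2095--2141.

\bibitem{Rosenbrock}
H.~H. Rosenbrock, State-Space and Multivariable Theory, Nelson, 1970.

\bibitem{DMQV}
F.~M. Dopico, S.~Marcaida, M.~C. Quintana, P.~Van Dooren, Linearizations of
matrix polynomials viewed as Rosenbrock's system matrices, Linear Algebra Appl.
693 (2024) 116--139. Proposition numbers refer to arXiv:2211.09056.

\bibitem{CCR}
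E.~Y.~S. Chan, R.~M. Corless, L.~Rafiee Sevyeri, Generalized standard triples
for algebraic linearizations of matrix polynomials, Electron. J. Linear Algebra
37 (2021), doi:10.13001/ela.2021.4975; arXiv:1805.04488.

\bibitem{CL}
R.~M. Corless, P.~W. Lawrence, The largest roots of the Mandelbrot polynomials,
in: Computational and Analytical Mathematics, Springer, 2013, pp. 305--324.

\bibitem{CC}
E.~Y.~S. Chan, R.~M. Corless, A new kind of companion matrix, Electron. J.
Linear Algebra 32 (2017) 335--342.

\bibitem{Wilkinson}
J.~H. Wilkinson, The Algebraic Eigenvalue Problem, Clarendon Press, 1965.

\bibitem{CCCJL}
N.~J. Calkin, E.~Y.~S. Chan, R.~M. Corless, D.~J. Jeffrey, P.~W. Lawrence, A
fractal eigenvector, Amer. Math. Monthly 129 (2022); arXiv:2104.01116.

\bibitem{MMMM}
D.~S. Mackey, N.~Mackey, C.~Mehl, V.~Mehrmann, Vector spaces of linearizations
for matrix polynomials, SIAM J. Matrix Anal. Appl. 28 (2006) 971--1004.

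\bibitem{BGK}
H.~Bart, I.~Gohberg, M.~A. Kaashoek, The coupling method for solving integral
equations, in: Topics in Operator Theory, Systems and Networks, Oper. Theory
Adv. Appl. 12, Birkh\"auser, 1984, pp. 39--73.

\end{thebibliography}
\end{document}
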